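\documentclass[aps,prb,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mb}{\bar m}
\newcommand{\mm}{\mathbf m}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Cost of Neural Flux Attachment: From Finite Condensates to the Thermodynamic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can flux attachment turn a fermionic wave function into an arbitrarily large Bose condensate at a bounded cost per particle? The ChernFormer ansatz approaches a condensate at fixed particle number $N$, both in fidelity and in condensate fraction. We determine the cost of each limit for particles in a square with free boundary conditions. The cost $\kappa$ is the kinetic energy of the fermionic backbone per particle and per unit density. Fidelity $F$ with an ideal condensate costs $\pi F\ln[N^2/(1-F)]$, while condensate fraction $1-\eta$ costs $\pi\ln(1/\eta)+\pi\ln\min(N,1/\eta)$. Both laws hold for all $N\geq2$, up to doubly logarithmic errors. The lower bounds apply to every backbone, every condensate orbital, and every bounded external vector potential. Explicit states attain them at zero field, with a vortex lattice in the orbital, and at one flux quantum per particle, with the constant orbital. At a fixed large cost, the fidelity must therefore vanish as $N$ grows, but condensation can survive. The smallest depletion available at all sizes is $\ee^{-\kappa/2\pi}$, up to powers of $\kappa$. Its exponent is half of the exponent at fixed $N$.
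\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An approximation theorem says that a variational family eventually comes close to a target. It does not say how steep the wave function becomes on the way, or whether that steepness stays finite as particles are added. The distinction matters for neural quantum states \cite{CarleoTroyer,Pfau,vonGlehn}, which are trained at modest particle number and used to identify phases of matter.

Badalyan, Nazaryan, and Sedrakyan recently introduced ChernFormer, a bosonic ansatz in which an antisymmetric neural backbone is multiplied by one statistical vortex per pair \cite{BNS}. Such a state vanishes at contact. They showed that the resulting hole can be made so narrow that the state converges in norm to an ideal condensate and its condensate fraction tends to one. They call this contact--order separation. Both limits are taken at fixed particle number, whereas condensation is a property of large systems \cite{PenroseOnsager}.

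Earlier work suggests that large systems behave differently. Girvin and MacDonald found that the bosons obtained from a Laughlin state by a singular gauge transformation have only algebraic off-diagonal order \cite{GirvinMacDonald}. The statistical gauge field is a rotated Coulomb field, and independent particles in the plane have infinite Coulomb energy per unit area even after short distances are regularized \cite{HuesmannLeble}. Rigorous bounds for particles with attached flux give extensive ground-state energies, but do not track the condensate fraction \cite{LundholmSolovej,LundholmSeiringer}. Energies of condensed states have been derived when the total attached flux stays finite \cite{LundholmRougerie,ALG}. The resulting one-body functional has then been studied at large flux \cite{CLR}, and vortex-lattice orbitals appear in recent neural calculations for anyons \cite{Zhang}. ChernFormer attaches a full flux quantum to each particle, so the fluctuations of the gauge field are not small. To our knowledge, the cost of condensation in this regime has not been determined.

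This leaves three questions. Can the convergence in norm be made uniform in the particle number $N$? Can the convergence of the condensate fraction? If so, what is the best accuracy at a given cost?

We settle these questions to leading order for particles in a square, taking as the cost $\kappa$ the kinetic energy of the backbone per particle and per unit density. (i) Norm convergence cannot be made uniform. A fixed fidelity $F>0$ with an ideal condensate requires $\kappa\geq(2\pi F-o(1))\ln N$, and the coefficient is optimal. (ii) Convergence of the condensate fraction can be made uniform. For every $\eta>0$ we construct backbones of bounded cost whose bosonic partners have condensate fraction at least $1-\eta$ for all $N$. The orbital contains a vortex lattice at zero field and is constant at one flux quantum per particle. (iii) As $\eta\to0$, the optimal cost grows as $\pi\ln(1/\eta)$ at fixed $N$, but as $2\pi\ln(1/\eta)$ once $N\geq1/\eta$. The lower bounds make no assumption on the architecture or on the orbital.

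Section~\ref{sec:cost} defines the cost. Section~\ref{sec:laws} states the two laws, and Sec.~\ref{sec:array} describes the states that condense at bounded cost. Section~\ref{sec:discussion} discusses their meaning and limits. The appendices give complete proofs.

\section{The cost of flux attachment}
\label{sec:cost}

\subsection{The backbone and its gradient}

We place $N\geq2$ particles at positions $x_j$ in the square $D=[0,L]^2$ and write $z_j$ for the corresponding complex coordinates. Each particle sees the others at density $\rho=(N-1)/L^2$. A \emph{backbone} is any normalized antisymmetric function $\Psi\in H^1(D^N)$. No boundary condition is imposed. Its ChernFormer state is
\begin{equation}
 \Phi=\chi\Psi,\qquad \chi=\prod_{i<j}\frac{z_i-z_j}{|z_i-z_j|}.
\end{equation}
For a bounded real vector potential $a$ on $D$, we define the cost
\begin{equation}
 \kappa=\kappa_a[\Psi]=\rho^{-1}\bigl\|(-\ii\nabla_1+a(x_1))\Psi\bigr\|^2 .
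 \label{eq:cost}
\end{equation}
It is dimensionless and invariant under a change of length scale. At $a=0$, the number $\rho\kappa$ is the Monte Carlo average of $|\nabla_1\ln\Psi|^2$. It measures how strongly the complex log-amplitude of the network responds to one input coordinate. A large free Fermi sea has $\kappa\simeq2\pi$.

Let $v(x)=x^\perp/|x|^2$ be the gradient of the polar angle. In terms of the bosonic state,
\begin{equation}
 \rho\kappa=\|(-\ii\nabla_1+a-A)\Phi\|^2,\qquad A=\sum_{j=2}^Nv(x_1-x_j).
 \label{eq:gauge}
\end{equation}
Two choices of $a$ are of particular interest:
\begin{equation}
 a=0\qquad\text{and}\qquad a=a_*=\frac{N}{L^2}\,v*\one_D .
\end{equation}
The second is a uniform field with one flux quantum per particle. It cancels the average of $A$ in a uniform gas.

Throughout, $C$ denotes a positive numerical constant that may change from line to line. It never depends on $N$, $L$, $a$, the state, or the requested accuracy.

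\subsection{Where the cost comes from}

The average of $A$ must be canceled first. Suppose that $a=0$ and that $\Phi$ is real, as in the shrinking-hole sequence of Ref.~\cite{BNS} with a real orbital. Center a unit square at the origin and let $A_j$ be the gauge field seen by particle $j$. Then $\sum_jx_j^\perp\cdot A_j=N(N-1)/2$ and $\sum_j|x_j|^2\leq N/2$. Equation~\eqref{eq:gauge} and the Cauchy--Schwarz inequality give $\kappa\geq(N-1)/2$. This large cost can be removed by the field $a_*$ or by vortices in the orbital.

The fluctuations of $A$ remain. If the particles are independent, those at distances between $r$ and $R$ contribute a variance of about
\begin{equation}
 \rho\int_{r<|x|<R}\frac{\dd^2x}{|x|^2}=2\pi\rho\ln\frac Rr .
 \label{eq:heuristic}
\end{equation}
This logarithm is familiar from the energy of product states \cite{LundholmRougerie}. It is only a guide here. Closeness to a product state in norm does not control derivatives, and a correlated many-body phase might screen $A$. We prove that such screening gains nothing at leading order.

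\section{Condensates of many particles}
\label{sec:laws}

\subsection{Can the fidelity stay close to one?}

The fidelity of $\Phi$ with the ideal condensate in a normalized orbital $\phi\in L^2(D)$ is $|\langle\phi^{\otimes N},\Phi\rangle|^2$.

\medskip\noindent\textbf{Fidelity law.} \emph{Let $N\geq2$, $0\leq F<1$, and $\lambda=\ln[N^2/(1-F)]$. For every bounded $a$, every backbone whose ChernFormer state has fidelity at least $F$ with some ideal condensate satisfies}
\begin{equation}
 \kappa\geq\pi F(\lambda-34\ln\lambda)-C .
 \label{eq:Flower}
\end{equation}
\emph{For each of $a=0$ and $a=a_*$, there is such a backbone with}
\begin{equation}
 \kappa\leq\pi F\lambda+C(1+F\ln\lambda).
 \label{eq:Fupper}
\end{equation}
\emph{For $a=a_*$, the orbital can be taken constant.}
\medskip

Since $\lambda\geq2\ln N$, a family of bounded cost has
\begin{equation}
 F\leq\frac{\kappa+C}{(2\pi-o(1))\ln N}\qquad(N\to\infty).
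 \label{eq:Fdecay}
\end{equation}
This holds even if the orbital and the external field are chosen anew for each $N$.

The proof of Eq.~\eqref{eq:Flower} is a commutator argument, in the spirit of the zero-temperature uncertainty inequality of Pitaevskii and Stringari \cite{PitaevskiiStringari}. With particle 1 fixed at $x$, we rotate the condensate of the other particles toward the density fluctuation that produces a gauge field at $x$. The generator of this rotation is divergence-free in $x$. Its commutator with $-\ii\nabla_1+a-A$ therefore contains only $A$. Neither the external field nor any derivative of the unknown orbital appears. Appendix~\ref{app:fidelity} gives the estimates, and Appendix~\ref{app:cell} proves Eq.~\eqref{eq:Fupper}.

\subsection{Can the condensate fraction stay close to one?}

Let $\gamma^{(1)}$ be the one-body density matrix of $\Phi$, with trace $N$, and let $n_0$ be its largest eigenvalue. A large $n_0/N$ is a weaker requirement than a large fidelity, because it allows an extensive number of particles outside the condensate.

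\medskip\noindent\textbf{Depletion law.} \emph{Let $N\geq2$, $0<\eta\leq1/4$, and}
\begin{equation}
 \ell=\ln\frac1\eta,\qquad \vartheta=\ln\frac1\eta+\ln\min\Bigl(N,\frac1\eta\Bigr).
\end{equation}
\emph{For every bounded $a$, every backbone whose ChernFormer state has $n_0\geq(1-\eta)N$ satisfies}
\begin{equation}
 \kappa\geq\pi\vartheta-C\ln\ell .
 \label{eq:Dlower}
\end{equation}
\emph{For each of $a=0$ and $a=a_*$, there is such a backbone with}
\begin{equation}
 \kappa\leq\pi\vartheta+C\ln\ell .
 \label{eq:Dupper}
\end{equation}
\emph{For $a=a_*$, it can be chosen so that the constant orbital has occupation at least $(1-\eta)N$.}
\medskip

The proofs are in Appendices~\ref{app:depletion} and \ref{app:array}. For $a=0$ or $a=a_*$ and large $\kappa$, solving for the best depletion gives
\begin{equation}
 \eta_{\min}=\kappa^{O(1)}\times
 \begin{cases}
 N\,\ee^{-\kappa/\pi},& N\leq\ee^{\kappa/2\pi},\\
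 \ee^{-\kappa/2\pi},& N\geq\ee^{\kappa/2\pi}.
 \end{cases}
 \label{eq:crossover}
\end{equation}
Up to powers of $\kappa$, the optimal depletion first grows linearly with $N$ and then saturates.

The factor of two between the exponents has a simple origin. A region with fewer than $1/\eta$ particles typically contains no depleted particle. It looks like an ideal condensate, so the fidelity law applies inside it with $N\simeq1/\eta$. In Eq.~\eqref{eq:heuristic}, this corresponds to $\rho r^2\simeq\eta$ and $\rho R^2\simeq1/\eta$. Distances below the particle spacing supply half of the cost. Distances above it supply the other half.

\section{A condensate at bounded cost}
\label{sec:array}

To attain Eq.~\eqref{eq:Dupper}, density fluctuations must be suppressed beyond the length $R$. We divide the square into cells that hold $\mb$ particles on average, with $\mb$ slightly larger than $1/\eta$. Inside each cell we use a condensate with narrow contact holes. Fixing the number in every cell would remove the long-distance logarithm, but it would also destroy the coherence between cells.

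We therefore superpose different occupation numbers. The cells are grouped into blocks of $2,4,8,\ldots$ cells. In a block of $2^j$ cells, the difference between the populations of its two halves fluctuates with width $w_j$. Appendix~\ref{app:array} shows that these fluctuations contribute at most
\begin{equation}
 C\sum_j\frac{w_j^2}{2^j\mb}\ \ \text{to the cost},\qquad
 C\sum_j\frac1{w_j^2}\ \ \text{to the depletion}.
 \label{eq:twosums}
\end{equation}
Independent particles have $w_j^2\simeq2^j\mb$, and the first sum diverges with the system size. A width independent of $j$ makes the second sum diverge. The intermediate choice $w_j^2\simeq2^{j/2}\mb$ makes both converge.

The hierarchy is modeled on the hierarchical Coulomb gas studied by Chatterjee \cite{Chatterjee}. The idea that reduced density fluctuations can coexist with condensation goes back at least to the phonon factor of Reatto and Chester \cite{ReattoChester}. Here the two effects can be bounded simultaneously, with the contact zeros included. Whenever more than one cell is used, the state vanishes on the boundary of $D$. The large-$N$ result therefore also holds with hard walls.

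\section{Discussion and outlook}
\label{sec:discussion}

The two condensate limits of Ref.~\cite{BNS} have different fates in a large system. Fidelity cannot be maintained at bounded cost. The condensate fraction can, and Eq.~\eqref{eq:crossover} gives the best possible rate. An overlap benchmark against an ideal condensate will thus eventually reject every family of bounded cost, including families that are almost completely condensed.

The result also bears on composite bosons. At one flux quantum per particle, there are fermion states of bounded kinetic energy per particle whose singular-gauge density matrix has true long-range order in the sense of Penrose and Onsager. Algebraic decay is therefore not forced by antisymmetry and finite energy. We do not claim that these states lie in the lowest Landau level or are ground states of a local Hamiltonian.

The cost measures gradients, and it is not a count of network parameters. The lower bounds hold for every network. The upper bounds are explicit wave functions. They transfer, with arbitrarily small loss, to any backbone family that is dense in the antisymmetric $H^1$ space. Reference~\cite{BNS} makes an assumption of the same kind for its energy statement. The size of the network needed for this transfer, and the doubly logarithmic corrections to both laws, remain open.

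\appendix

\section{Lower bound for the fidelity}
\label{app:fidelity}

Set $L=1$, $n=N-1$, and $K=n\kappa$. Antisymmetric functions that are smooth up to the boundary are dense among backbones in $H^1$, and the right side of Eq.~\eqref{eq:Flower} is continuous in $F$. We may therefore take $\Psi$ smooth. It then vanishes at least linearly at contact, so $\Phi$ is Lipschitz. We may also assume that $\lambda$ exceeds a large constant, that $F\geq1/\lambda$, and that $K\leq\pi n\lambda$. Otherwise Eq.~\eqref{eq:Flower} is immediate.

\subsection{Two standard estimates}

Let $p$ be the probability density of $x_1$. For any backbone of $N\geq1$ particles in the unit square, with $K=\|(-\ii\nabla_1+a)\Psi\|^2$,
\begin{equation}
 N\|p\|_2^2\leq C(1+K).
 \label{eq:LT}
\end{equation}
This follows from the magnetic Lieb--Thirring inequality \cite{LiebSeiringer}: an operator $0\leq\gamma\leq1$ on $L^2(\mathbb R^2)$ with density $\varrho_\gamma$ obeys $\int\varrho_\gamma^2\leq C\Tr(-\ii\nabla+a)^2\gamma$, with $C$ independent of $a\in L^2_{\rm loc}$. To apply it, reflect the natural orbitals of $\Psi$ and the field $a$ into the eight neighboring squares. Multiply the orbitals by a fixed smooth cutoff that equals one on $D$ and is supported in these nine squares. The resulting density matrix is at most $9$, and its kinetic energy is at most $CN(1+K)$.

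For $N\geq2$ we also have
\begin{equation}
 \bigl\||x_1-x_2|^{-1/2}\Psi\bigr\|^2\leq C(1+K).
 \label{eq:Sobolev}
\end{equation}
Indeed, in the variable $x_1$ use H\"older's inequality with $|x|^{-1}\in L^{3/2}_{\rm loc}$, the embedding $H^1(D)\subset L^6(D)$, and $|\nabla_1|\Psi||\leq|(-\ii\nabla_1+a)\Psi|$.

\subsection{The best orbital}

The map $\phi\mapsto\langle\phi^{\otimes N},\Phi\rangle$ is weakly continuous on the unit ball, so its modulus has a normalized maximizer. Take $\phi$ to be this maximizer and adjust the overall phase of $\Phi$ so that
\begin{equation}
 \Phi=c\,\Phi_0+\Phi_\perp,\qquad\Phi_0=\phi^{\otimes N},\qquad c\geq\sqrt F,\qquad\Phi_\perp\perp\Phi_0 .
\end{equation}
The number $d=\|\Phi_\perp\|^2$ is at most $\min(1,N^2\ee^{-\lambda})$. Together with the definition of $\lambda$, this gives
\begin{equation}
 d/N^2\leq\ee^{-\lambda},\qquad d/N\leq\ee^{-\lambda/2},\qquad N\leq\ee^{\lambda/2}.
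 \label{eq:dbounds}
\end{equation}

Write $x=x_1$, $X=(x_2,\ldots,x_N)$, $\Phi_x=\Phi(x,\cdot)$, and $\Omega=\phi^{\otimes n}$. Stationarity of the overlap under variations orthogonal to $\phi$ gives $\langle\Omega,\Phi_x\rangle=c\phi(x)$, as for Brueckner orbitals. This identity has two consequences. First, $\mu=|\phi|^2$ obeys $\mu\leq p/c^2\leq\lambda p$. Equation~\eqref{eq:LT} gives $\|p\|_2^2\leq C\lambda$, so
\begin{equation}
 \|p\|_2\leq\lambda^2,\qquad\|\mu\|_2\leq\lambda^2 .
 \label{eq:L2}
\end{equation}
Second, call a particle excited if it is orthogonal to $\phi$. Then $\Phi_\perp$ has no component with fewer than two excited particles. Let $\Phi'$ be its component with two or three, and let $P$ project particle 1 onto $\phi$. Since $\Phi'$ is symmetric,
\begin{equation}
 \|(1-P)\Phi'\|^2\leq3d/N .
 \label{eq:gain}
\end{equation}

\subsection{A divergence-free test vector}

Define $v_t(z)=z^\perp/\max(|z|,t)^2$ and choose three lengths $s<r<R$,
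\begin{equation}
 s=\ee^{-4\lambda},\qquad r=\lambda^3\ee^{-\lambda/2},\qquad R=\lambda^{-14}.
\end{equation}
Let $G$ be the set of $y\in D$ with $\dist(y,\partial D)>R$ and $\mu(y)\leq\lambda^5$. By Eq.~\eqref{eq:L2},
\begin{equation}
 \int_{D\setminus G}\mu\leq2\sqrt R\,\|\mu\|_2+\lambda^{-5}\|\mu\|_2^2\leq2/\lambda .
 \label{eq:G}
\end{equation}
We use the two kernels
\begin{equation}
 b(x,y)=v_r(x-y)\one_{|x-y|<R}\one_G(y),\qquad w(x,y)=v_s(x-y).
\end{equation}
They satisfy $|b|\leq1/r$ and $b\cdot w\geq|b|^2$. For $u=b$ or $w$, set
\begin{equation*}
 \bar u(x)=\int u(x,y)\mu(y)\dd y,\qquad\tilde u=u-\bar u,\qquad h_u(x)=\int|u(x,y)|^2\mu(y)\dd y .
\end{equation*}
We have $\int_{|z|<2}|v_s|^2\leq C\lambda$. The bound on $\mu$ in $G$, Young's inequality, and Eq.~\eqref{eq:L2} then give
\begin{equation}
 h_b\leq C\lambda^6,\qquad|\bar b|\leq2\pi R\lambda^5,\qquad\int h_w(\mu+p)\leq\lambda^6 .
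 \label{eq:h}
\end{equation}
With sums over $j=2,\ldots,N$, put
\begin{equation}
 B=\sum_j\tilde b(x,x_j),\qquad V=\sum_j\tilde w(x,x_j),\qquad U=\sum_j(v-v_s)(x-x_j).
\end{equation}
Thus $A=V+U+n\bar w(x)$. The test vector is
\begin{equation}
 W=cB\Phi_0-\beta(x)\Omega,\qquad\beta(x)=\langle B\Omega,\Phi_x\rangle .
\end{equation}
Equivalently, $W(x,X)=\int M(x;X,Y)\Phi(x,Y)\dd Y$, where $Y=(y_2,\ldots,y_N)$ and
\begin{equation}
 M(x;X,Y)=\Omega(X)\Omega^*(Y)\sum_j\bigl[b(x,x_j)-b(x,y_j)\bigr].
\end{equation}

For each $x$, both components of $M$ are anti-Hermitian kernels. Hence $\re\langle W,e(x)\Phi\rangle=0$ for every bounded real field $e$, in particular for $e=a-n\bar w$. Moreover, $b(\cdot,y)$ is the rotated gradient of a Lipschitz function with compact support in the interior of $D$. Therefore
\begin{equation}
 2\re\langle W,-\ii\nabla_1\Phi\rangle
 =\ii\int M(x;X,Y)\cdot\nabla_x\bigl[\Phi^*(x,X)\Phi(x,Y)\bigr]\dd x\,\dd X\,\dd Y=0 .
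\end{equation}
Expanding $\|(-\ii\nabla_1+a-A)\Phi+W\|^2\geq0$ now gives $K\geq2\re\langle W,(V+U)\Phi\rangle-\|W\|^2$.

Let $\E$ denote the average over $N$ independent points of density $\mu$, and let $\nu(x)=\langle V\Omega,\Phi_x\rangle$. The two terms in $W$ are orthogonal, so $\|W\|^2=c^2\E|B|^2+\|\beta\|^2$. We obtain
\begin{equation}
 K\geq c^2\,\E\bigl(2B\cdot V-|B|^2\bigr)
 -\|\beta\|^2-2\|\beta\|\|\nu\|
 -2|\langle(B\cdot V)\Phi_0,\Phi_\perp\rangle|-2|\langle W,U\Phi\rangle| .
 \label{eq:master}
\end{equation}

\subsection{The main term}

Independence, $b\cdot w\geq|b|^2$, and Eq.~\eqref{eq:h} give
\begin{equation}
 \frac1n\E\bigl(2B\cdot V-|B|^2\bigr)\geq\iint b\cdot w\;\mu(x)\mu(y)-2\int|\bar b||\bar w|\mu
 \geq\iint b\cdot w\;\mu(x)\mu(y)-C .
\end{equation}
For $y\in G$ and $s\leq|x-y|<R$, we have $b\cdot w=\max(|x-y|,r)^{-2}$. We compare this kernel with an integral of disk overlaps, following Fefferman and de la Llave \cite{FdlL}. Let $\omega_t$ be the uniform probability density on the centered disk of diameter $t$, and set
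\begin{equation}
 g(z)=2\pi\int_{2r}^R(\omega_t*\omega_t)(z)\frac{\dd t}t .
\end{equation}
The function $g$ vanishes for $|z|\geq R$. By scaling, the same integral over all $t>0$ equals $|z|^{-2}$. The bound $\omega_t*\omega_t\leq4/(\pi t^2)$ gives $g\leq r^{-2}$. Thus $g\leq\max(|z|,r)^{-2}$.

The region $|x-y|<s$ contributes at most $\pi s^2r^{-2}\|\mu\|_2^2\leq1$ to $\iint g(x-y)\mu(x)\mu(y)$. Also, $\omega_t*(\mu\one_G)$ is supported in the unit square for $t\leq R$, so its $L^2$ norm is at least its mass. By Eq.~\eqref{eq:G},
\begin{align}
 \iint b\cdot w\;\mu(x)\mu(y)&\geq2\pi\int_{2r}^R\|\omega_t*(\mu\one_G)\|_2^2\frac{\dd t}t-1\nonumber\\
 &\geq2\pi\Bigl(1-\frac2\lambda\Bigr)^2\ln\frac R{2r}-1\geq\pi(\lambda-34\ln\lambda)-C .
\end{align}
Since $F\leq c^2\leq1$, Eq.~\eqref{eq:Flower} follows once the other terms in Eq.~\eqref{eq:master} are bounded by $Cn$.

\subsection{The error terms}

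\emph{Terms containing $\beta$.} For fixed $x$, the vector $B\Omega$ has exactly one excited particle. Because $\Phi$ has no singly excited component, $\beta(x)=\langle B\Omega,[(1-P)\Phi']_x\rangle$. Equations~\eqref{eq:dbounds}, \eqref{eq:gain}, and \eqref{eq:h} give
\begin{equation}
 \|\beta\|^2\leq n\,(\sup h_b)\frac{3d}N\leq Cn\lambda^6\ee^{-\lambda/2},\qquad
 \|\nu\|^2\leq n\int h_wp\leq n\lambda^6 .
\end{equation}
Both $\|\beta\|^2$ and $\|\beta\|\|\nu\|$ are therefore at most $Cn$.

\emph{The term containing $B\cdot V$.} The vector $(B\cdot V)\Phi_0$ has at most three excited particles. We may thus replace $\Phi_\perp$ by $\Phi'=(1-P)\Phi'+P\Phi'$. At fixed $x$, the summands of $B$ and $V$ are centered and independent for different $j$. The average of $|B|^2|V|^2$ over $X$ is consequently at most $4nr^{-2}h_w+3n^2h_bh_w$. It follows that
\begin{equation}
 |\langle(B\cdot V)\Phi_0,(1-P)\Phi'\rangle|^2\leq C\lambda^6\bigl(nr^{-2}+n^2\lambda^6\bigr)\frac dN\leq Cn^2 .
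\end{equation}

For the part $P\Phi'$, move $P$ to the left. This averages $B\cdot V=\sum_{j,l}\tilde b(x,x_j)\cdot\tilde w(x,x_l)$ over $x$ with weight $\mu$. The terms with $j=l$ then excite at most one particle and are orthogonal to $\Phi'$. The other terms give $\sum_{j\neq l}\tilde q(x_j,x_l)\Phi_0$, where $\tilde q$ is obtained by centering, in both variables, the function
\begin{equation}
 q(y,z)=\int b(x,y)\cdot w(x,z)\mu(x)\dd x .
\end{equation}
This vector has squared norm at most $2n^2\iint q^2\mu(y)\mu(z)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
 q(y,z)^2\leq\int|b(x,y)|^2\mu(x)\dd x\int_{|x'-y|<R}|w(x',z)|^2\mu(x')\dd x' .
\end{equation*}
A disk of radius $2R$ has $\mu$-mass at most $CR\lambda^2$. Hence
\begin{equation}
 \iint q^2\mu(y)\mu(z)\leq\iint_{|x-x'|<2R}h_b(x)h_w(x')\mu(x)\mu(x')\leq CR\lambda^{14}=C .
\end{equation}
This part is also at most $Cn$.

\emph{The singular term.} We have $|(v-v_s)(z)|\leq\one_{|z|<s}/|z|$ and $|W|\leq(4n/r)\sqrt{p(x)}\,|\Omega|$. Split the factor $|x-x_j|^{-1}$ equally between $W$ and $\Phi$. Young's inequality and Eq.~\eqref{eq:Sobolev} give
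\begin{equation}
 |\langle W,U\Phi\rangle|\leq n\,\frac{4n}r\bigl(2\pi s\|p\|_2\|\mu\|_2\bigr)^{1/2}(Cn\lambda)^{1/2}\leq Cn ,
\end{equation}
because $n^{3/2}s^{1/2}/r\leq\ee^{-3\lambda/4}$. This completes the proof of Eq.~\eqref{eq:Flower}.

\section{Lower bound for the depletion}
\label{app:depletion}

Again take $L=1$ and, by continuity, $\Psi$ smooth. We may assume that $\ell$ is large and, since $\ell\leq\vartheta\leq2\ell$, that $\kappa\leq2\pi\ell$. Let $\phi$ have occupation at least $(1-\eta)N$, and set $k=\lceil(N\eta\ell^4)^{1/2}\rceil$.

Suppose first that $k=1$. The probability that some particle is excited is at most the mean number of excited particles. The fidelity is therefore at least $F=1-N\eta\geq1-\ell^{-4}$. For this $F$ we have $\lambda=\ln(N/\eta)=\vartheta$, so Eq.~\eqref{eq:Flower} gives Eq.~\eqref{eq:Dlower}.

Now let $k\geq2$. We use the box decomposition familiar from lower bounds for anyons \cite{LundholmSolovej,LundholmSeiringer}. Divide $D$ into $k^2$ equal squares $Q$. Their mean occupation $\mb=N/k^2$ lies between $1/(4\eta\ell^4)$ and $1/(\eta\ell^4)$. Let $\phi_Q$ be the normalized restriction of $\phi$ to $Q$, or any unit vector in $L^2(Q)$ if the restriction vanishes.

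Choose $Q$ uniformly and sample a configuration from $|\Psi|^2$. Freeze the labels and positions of the particles outside $Q$. In this appendix, $\E$ averages over these data. Let $m$ be the number of particles inside, so that $\E m=\mb$. After normalization, $\Psi$ restricts to an $m$-particle backbone in $Q$. Let $1-\delta$ be the fidelity of the corresponding restriction of $\Phi$ with $\phi_Q^{\otimes m}$, with $\delta=0$ if $m=0$.

The frozen particles contribute to $\chi$ a constant times a product of identical one-body phases. These phases can be absorbed into the orbital. The ChernFormer state of the restricted backbone therefore also has fidelity $1-\delta$ with an ideal condensate.

The number $\delta$ is at most the conditional mean number of particles in $Q$ that are orthogonal to $\phi_Q$. Since $\sum_Q|\phi_Q\rangle\langle\phi_Q|\geq|\phi\rangle\langle\phi|$,
\begin{equation}
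 \E\delta\leq k^{-2}\sum_Q\Tr\gamma^{(1)}\bigl(\one_Q-|\phi_Q\rangle\langle\phi_Q|\bigr)\leq\eta\mb\leq\ell^{-4}.
\end{equation}
Let $\tau$ be the total kinetic energy of the restricted backbone after $Q$ is rescaled to a unit square. Summing over the squares gives $N(N-1)\kappa=k^4\E\tau$, so $\E\tau\leq\mb^2\kappa$. A probability density on the unit square has $L^2$ norm at least one. Equation~\eqref{eq:LT} thus gives $m^2\leq C(m+\tau)$, and hence $\E m^2\leq C\ell\mb^2$.

Let $\mathcal G$ be the event that $\delta\leq1/\ell$ and $m\geq\mb/\ell$. The event $\delta>1/\ell$ has probability at most $\ell^{-3}$. By the Cauchy--Schwarz inequality,
\begin{equation}
 \E[(m-1)\one_{\mathcal G}]\geq\mb-1-\mb/\ell-(\ell^{-3}\E m^2)^{1/2}\geq\mb(1-C/\ell).
\end{equation}
On $\mathcal G$ we have $m\geq2$. Apply Eq.~\eqref{eq:Flower} with $F=1-1/\ell$ and $\lambda=\ln(m^2\ell)\geq2\ell-C\ln\ell$. Since $\lambda-34\ln\lambda$ increases for large $\lambda$, it gives $\tau\geq m(m-1)(2\pi\ell-C\ln\ell)$. Finally,
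\begin{equation}
 \mb^2\kappa\geq\E\tau\geq(2\pi\ell-C\ln\ell)\bigl(\E[(m-1)\one_{\mathcal G}]\bigr)^2\geq\mb^2(2\pi\ell-C\ln\ell).
\end{equation}
This proves Eq.~\eqref{eq:Dlower}.

\section{Cell states and the optimal fidelity}
\label{app:cell}

In the last two appendices, $a$ is $0$ or $a_*$. We scale the square to $D=[0,k]^2$, with $k$ a power of two, and divide it into unit cells $Q$. We set $\mb=N/k^2$. A parameter $t\geq t_0$ controls the errors, and we require $\mb\geq t$ if $k>1$. The numerical constant $t_0$ is chosen large. The constants in the estimates stated for general $t$ do not depend on it.

We use two elementary bounds on the field of a charge density $\sigma$:
\begin{equation}
 \|v*\sigma\|_\infty\leq C\bigl(\|\sigma\|_1\|\sigma\|_\infty\bigr)^{1/2},\qquad
 \|v*\sigma\|_{L^2(\mathbb R^2)}\leq Ch\|\sigma\|_2 .
 \label{eq:fields}
\end{equation}
The first follows by splitting the integral at the radius $(\|\sigma\|_1/\|\sigma\|_\infty)^{1/2}$. The second requires $\sigma$ to be supported on finitely many disjoint rectangles of diameter at most $h$, with zero integral on each. It follows from $\|v*\sigma\|_2=2\pi\|\sigma\|_{\dot H^{-1}}$ and the Poincar\'e inequality on each rectangle.

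\subsection{Canceling the mean field}

We construct normalized Lipschitz orbitals $\phi_Q$ on the cells. Their densities $\mu_Q=|\phi_Q|^2$ are translates of one another, and they vanish on $\partial Q$ if $k>1$. With $\mu_D=\sum_Q\mu_Q$, they satisfy
\begin{equation}
 \mu_Q\leq1+C/t,\qquad
 \sum_Q\|(-\ii\nabla+a-\mb\,v*\mu_D)\phi_Q\|_{L^2(Q)}^2\leq Ck^2\mb\ln t .
 \label{eq:orbital}
\end{equation}
Let $g_1=\min(1,\mb\dist(x,\partial Q))$ if $k>1$, and $g_1=1$ if $k=1$. It differs from one on an area at most $4/\mb$, and $\|\nabla g_1\|_2^2\leq4\mb$.

For $a=a_*$, take $\phi_Q=g_1/\|g_1\|_2$. The remaining field is $\mb\,v*(\one_D-\mu_D)$. On each cell, $1-\mu_Q$ has zero integral and squared $L^2$ norm at most $C/\mb$. Equation~\eqref{eq:fields} gives Eq.~\eqref{eq:orbital}. In this case $\|\phi_Q-1\|_{L^2(Q)}^2\leq C/\mb$, and $\phi_Q=1$ if $k=1$.

For $a=0$, we cancel the flux of each cell with vortices and gauge away the field of the other cells, as in Ref.~\cite{CLR}. Divide $Q$ into $q^2$ equal squares with centers $y_i$, where $q=\lceil\sqrt{\mb}\,\rceil$. Let $d(x)=\min_i|x-y_i|$ and $g_2=\min(1,qt\,d(x))$. Set
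\begin{equation}
 \phi_Q=\frac{g_1g_2}{\|g_1g_2\|_2}\,\ee^{\ii\theta_Q}\prod_i\ee^{\ii\arg(x-y_i)},\qquad
 \nabla\theta_Q=\mb\,v*(\mu_D-\mu_Q).
\end{equation}
The last field is bounded and curl-free inside $Q$, so $\theta_Q$ exists and is Lipschitz. The vortex cores have total area $\pi/t^2$, which gives the bound on $\mu_Q$. The amplitude satisfies $\|\nabla|\phi_Q|\|_2^2\leq C\mb$.

It remains to bound $\int\mu_Q|e|^2$ for $e=\sum_iv(x-y_i)-\mb\,v*\mu_Q$. Let $\mu^\circ=g_2^2/\|g_2\|_2^2$. On the $i$th small square, $q^2\mu^\circ$ has unit mass and centroid $y_i$. By Taylor's theorem, its field differs from $v(x-y_i)$ by at most $Cq^{-2}|x-y_i|^{-3}$ if $|x-y_i|>2/q$. Otherwise the difference is at most $|x-y_i|^{-1}+Cq$. These differences sum to at most $C/d(x)$.

The remaining charge is $(q^2-\mb)\mu^\circ+\mb(\mu^\circ-\mu_Q)$. Its first term is bounded by $C\sqrt{\mb}$. Its second has $L^1$ norm at most $C$ and is bounded by $C\mb$. By Eq.~\eqref{eq:fields}, both fields are at most $C\sqrt{\mb}$. Thus $|e|\leq C/d(x)$ and $\int\mu_Q|e|^2\leq Cq^2\ln t$, which proves Eq.~\eqref{eq:orbital}.

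\subsection{Adding the contact holes}

Fix a cell and drop its label. Let $f(z)=\min(1,|z|/r)$ and define the normalized state
\begin{equation}
 \Theta_m=Z_m^{-1/2}H\,\phi^{\otimes m},\qquad H=\prod_{i<j\leq m}f(x_i-x_j).
\end{equation}
Assume $m\geq2$ and $mr\leq1/t$. Given the other particles, the $\mu$-probability that $x_1$ is within $r$ of one of them is at most $Cmr^2$. Therefore
\begin{equation}
 Z_m/Z_{m-1}\geq1-Cmr^2,\qquad Z_m\geq1-Cm^2r^2 .
\end{equation}
Let $p$ be the one-particle probability density of $\Theta_m$. Since $f^2\leq f\leq1$,
\begin{equation}
 \langle\phi^{\otimes m},\Theta_m\rangle\geq Z_m^{1/2},\qquad
 \langle\phi\otimes\Theta_{m-1},\Theta_m\rangle\geq\Bigl(\frac{Z_m}{Z_{m-1}}\Bigr)^{1/2},\qquad
 p\leq\frac{Z_{m-1}}{Z_m}\,\mu .
 \label{eq:overlaps}
\end{equation}

Let $A^{\rm in}=\sum_{j=2}^mv(x_1-x_j)$. For every bounded real field $e$ on the cell, we claim that
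\begin{align}
 \|(-\ii\nabla_1+e-A^{\rm in})\Theta_m\|^2\leq{}&2\pi(m-1)(1+C/t)\ln(1/r)+Cm\nonumber\\
 &+C\|(-\ii\nabla+e-(m-1)v*\mu)\phi\|^2 .
 \label{eq:cellenergy}
\end{align}
To prove this, let $\mathcal N$ count the particles $j\geq2$ within distance $r$ of $x_1$, and put
\begin{equation*}
 S=\sum_{j\geq2}\bigl[v_r(x_1-x_j)-(v_r*\mu)(x_1)\bigr],\qquad
 \xi=(-\ii\nabla+e-(m-1)v_r*\mu)\phi .
\end{equation*}
Both $|\nabla_1H|$ and $H|\sum_j(v-v_r)(x_1-x_j)|$ are at most $\mathcal N/r$. The integrand on the left of Eq.~\eqref{eq:cellenergy} is therefore at most
\begin{equation}
 Z_m^{-1}\Bigl[|\xi-S\phi|^2\bigl(1+\one_{\mathcal N>0}\bigr)+8|\phi|^2\mathcal N^2/r^2\Bigr]\prod_{j\geq2}\mu(x_j),
\end{equation}
with $\xi$ and $\phi$ evaluated at $x_1$. Let $\E$ average over independent points of density $\mu$. Because $S$ is centered, the integral is at most
\begin{equation*}
 Z_m^{-1}\bigl[\E|S|^2+3\|\xi\|^2+2\E(\mathcal N|S|^2)+8r^{-2}\E\mathcal N^2\bigr].
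\end{equation*}
Independence and $\mu\leq1+C/t$ give
\begin{gather*}
 \E|S|^2\leq(m-1)(1+C/t)\bigl[2\pi\ln(1/r)+C\bigr],\qquad\E\mathcal N^2\leq Cmr^2,\\
 \E(\mathcal N|S|^2)\leq Cmr^2\bigl[r^{-2}+m\ln(1/r)\bigr]\leq Cm .
\end{gather*}
Finally, $m|(v-v_r)*\mu|\leq Cmr\leq C$ and $Z_m^{-1}\leq1+C/t$. This proves Eq.~\eqref{eq:cellenergy}.

For $k=1$, the function $\chi^*\Theta_N$ is a Lipschitz backbone. Equations~\eqref{eq:orbital} and \eqref{eq:cellenergy} give it the cost
\begin{equation}
 \kappa\leq2\pi(1+C/t)\ln(1/r)+C\ln t .
 \label{eq:generalcost}
\end{equation}

\subsection{Attaining the fidelity law}

Take $k=1$, $t=t_0+\lambda$, and $r=\sqrt{1-F}/(Nt^2)$. By Eq.~\eqref{eq:generalcost}, $\Psi_1=\chi^*\Theta_N$ has cost $\kappa_1\leq\pi\lambda+C\ln t$. By Eq.~\eqref{eq:overlaps}, $\delta=\|\Theta_N-\phi^{\otimes N}\|\leq\sqrt{1-F}/t$. In particular, the fidelity of $\Theta_N$ is at least $1-\delta^2\geq F$. Put $\alpha=\sqrt F+\delta$, so that $\alpha^2\leq F+3/t$. If $\alpha\geq1$, we take $\Psi=\Psi_1$.

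Otherwise, let $\Psi_2$ minimize the cost among all backbones. Its cost $\kappa_2$ is at most $C$. To see this, take a Slater determinant of bumps in $N$ disjoint squares of side $1/\lceil\sqrt N\rceil$. On each square, $a$ is gauge equivalent to a potential of size at most $C\sqrt N$.

Choose the phase of $\Psi_2$ so that $\langle\Psi_1,\Psi_2\rangle\geq0$, and choose $\alpha'\geq0$ to normalize $\Psi=\alpha\Psi_1+\alpha'\Psi_2$. Then $\langle\Psi_1,\Psi\rangle\geq\alpha$, and so $|\langle\phi^{\otimes N},\chi\Psi\rangle|\geq\alpha-\delta=\sqrt F$. Since $\Psi_2$ is an eigenvector of the kinetic energy, the cost of $\Psi$ is $\kappa_2+\alpha^2(\kappa_1-\kappa_2)$. In both cases,
\begin{equation}
 \kappa\leq C+(F+3/t)(\pi\lambda+C\ln t),
\end{equation}
which implies Eq.~\eqref{eq:Fupper}.

\section{The coherent array and the optimal depletion}
\label{app:array}

Take $t=t_0+\ell$. Let $k$ be the largest power of two for which $\mb=N/k^2\geq t/\eta$, or $k=1$ if there is none. Then $\mb\leq\min(N,4t/\eta)$. Set $r=t^{-2}(\eta/\mb)^{1/2}$. These choices give
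\begin{equation}
 2\mb r\leq1/t,\qquad\mb r^2=\eta/t^4,\qquad\ln(1/r)\leq\vartheta/2+C\ln t .
 \label{eq:choices}
\end{equation}
It suffices to find a state with depletion at most $\eta$ that obeys Eq.~\eqref{eq:generalcost}. If $k=1$, the state $\Theta_N$ does so. Indeed, the fraction of particles in $\phi$ is at least $\langle\phi\otimes\Theta_{N-1},\Theta_N\rangle^2\geq1-CNr^2\geq1-\eta$. From now on $k>1$, so $\mb\geq t/\eta$.

\subsection{The occupation numbers}

Bisect $D$ repeatedly, alternating horizontal and vertical cuts, until the unit cells are reached. A block $I$ of level $j\geq1$ contains $2^j$ cells and has two halves $I^\pm$. For an integer vector $\mm=(m_Q)$, let $u_I$ be its sum over $I^+$ minus its sum over $I^-$. Define
\begin{equation}
 w_j=\bigl\lceil2^{j/4}\sqrt{\mb}\,\bigr\rceil,\qquad
 \psi_j(u)=\sqrt{\frac2{w_j}}\cos\Bigl(\frac{\pi u}{2w_j}\Bigr)\one_{|u|\leq w_j},\qquad
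 \psi(\mm)=\prod_I\psi_{j(I)}(u_I).
\end{equation}
When $u$ runs over the integers of either fixed parity,
\begin{equation}
 \sum_u\psi_j(u)^2=1,\qquad\sum_u\psi_j(u)\psi_j(u\pm1)\geq1-C/w_j^2 .
 \label{eq:cosine}
\end{equation}
The first identity holds because the $w_j$th roots of unity sum to zero. The second follows from the first and from $|\psi_j'|\leq Cw_j^{-3/2}$.

The population of a block fixes only the parity of its imbalance $u_I$. For any prescribed total, $\psi(\mm)^2$ is therefore a probability distribution, which can be sampled from the largest block downward. Fix the total to be $N$. Given the higher levels, the imbalances at one level are independent and symmetric about zero. Hence all the $u_I$ are centered and mutually orthogonal. Since $m_Q=\mb+\sum_{I\supset Q}\pm2^{-j(I)}u_I$,
\begin{equation}
 \E m_Q=\mb,\qquad|m_Q-\mb|\leq\sum_j2^{-j}w_j\leq C\sqrt{\mb}.
 \label{eq:counts}
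\end{equation}
In particular $2\leq m_Q\leq2\mb$, and this remains true when the total is $N-1$.

Let $\mm-\mathbf e_Q$ denote $\mm$ with one particle removed from $Q$. The removal changes exactly one imbalance at each level, by $\pm1$. Summing from the lowest level upward with Eq.~\eqref{eq:cosine} gives
\begin{equation}
 \sum_{\mm}\psi(\mm)\psi(\mm-\mathbf e_Q)\geq\prod_j(1-C/w_j^2)\geq1-C/\mb ,
 \label{eq:shift}
\end{equation}
where the sum runs over vectors of total $N$.

\subsection{The state and its condensate fraction}

Let $M=N$ or $N-1$. On $M$-particle configurations with cell occupations $\mm$, define
\begin{equation}
 \Phi_M=\psi(\mm)\Bigl(\frac{\prod_Qm_Q!}{M!}\Bigr)^{1/2}\prod_Q\Theta_{Q,m_Q}.
 \label{eq:array}
\end{equation}
Each cell state from Appendix~\ref{app:cell} is evaluated on the particles in that cell. The function $\Phi_M$ is symmetric and normalized. It vanishes when a particle reaches a cell wall, so it is Lipschitz on $D^M$. It also vanishes at contact. Thus $\Psi=\chi^*\Phi_N$ is a Lipschitz backbone.

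Put $\phi=k^{-1}\sum_Q\phi_Q$. Counting the assignments of labels to cells gives
\begin{equation}
 \langle\phi\otimes\Phi_{N-1},\Phi_N\rangle
 =\frac1{k^2}\sum_Q\sum_{\mm}\sqrt{\frac{m_Q}{\mb}}\,\psi(\mm)\psi(\mm-\mathbf e_Q)
 \langle\phi_Q\otimes\Theta_{Q,m_Q-1},\Theta_{Q,m_Q}\rangle .
\end{equation}
The last factor is at least $1-C\mb r^2$ by Eq.~\eqref{eq:overlaps}. As functions of $\mm$, both $\sqrt{m_Q/\mb}\,\psi(\mm)$ and $\psi(\mm-\mathbf e_Q)$ are nonnegative unit vectors. By Eqs.~\eqref{eq:counts} and \eqref{eq:shift}, each lies within $C/\sqrt{\mb}$ of $\psi(\mm)$. Their inner product is thus at least $1-C/\mb$. We conclude that
\begin{equation}
 \|\Phi_N-\phi\otimes\Phi_{N-1}\|^2\leq C(1/\mb+\mb r^2)\leq C\eta/t\leq\eta .
 \label{eq:condensed}
\end{equation}
The left side bounds the probability that particle 1 is orthogonal to $\phi$, so $n_0\geq(1-\eta)N$. For $a=a_*$, we have $\|\phi-1/k\|^2\leq C/\mb$. Equation~\eqref{eq:condensed} then also holds with $\phi$ replaced by the constant orbital $1/k$.

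\subsection{The cost}

Under $|\Phi_N|^2$, the occupations have law $\psi^2$, and the cells are independent given $\mm$. Let $\E$ denote this average, and let $A_Q^{\rm out}(x)=\sum_{x_j\notin Q}v(x-x_j)$. This field is almost surely bounded on $Q$. Freeze the particles outside $Q$ and apply Eq.~\eqref{eq:cellenergy} with $e=a-A_Q^{\rm out}$. Equation~\eqref{eq:counts} gives $\E m_Q^2\leq\mb^2(1+C/t)$. The total kinetic energy $T=N\rho\kappa$ therefore obeys
\begin{align}
 T\leq{}&k^2\mb^2\bigl[2\pi(1+C/t)\ln(1/r)+C\bigr]\nonumber\\
 &+C\mb\sum_Q\E\bigl\|\bigl(-\ii\nabla+a-A_Q^{\rm out}-(m_Q-1)v*\mu_Q\bigr)\phi_Q\bigr\|^2 .
 \label{eq:T}
\end{align}
Let $p_Q$ be the one-particle probability density of $\Theta_{Q,m_Q}$, and put $\sigma_Q=m_Q(p_Q-\mu_Q)$. On $Q$ we have
\begin{equation}
 A_Q^{\rm out}+(m_Q-1)v*\mu_Q=\mb\,v*\mu_D+Y_1+Y_2+Y_3,
\end{equation}
where
\begin{equation*}
 Y_1=v*\sum_{Q'}(m_{Q'}-\mb)\mu_{Q'},\qquad
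 Y_2=v*\sum_{Q'\neq Q}\sigma_{Q'}-v*\mu_Q,\qquad
 Y_3=A_Q^{\rm out}-\E[A_Q^{\rm out}\mid\mm].
\end{equation*}
We show that for $i=1,2,3$,
\begin{equation}
 \sum_Q\E\int_Q|Y_i|^2\leq Ck^2\mb .
 \label{eq:Y}
\end{equation}

The charge that produces $Y_1$ is $\sum_Iu_I2^{-j(I)}\mu_D(\one_{I^+}-\one_{I^-})$. At level $j$, the function multiplying $u_I$ has zero integral and squared norm at most $C2^{-j}$. Its support has squared diameter at most $C2^j$. By Eq.~\eqref{eq:fields}, its field has $L^2$ norm at most $C$. There are $k^22^{-j}$ blocks of level $j$, and the $u_I$ are orthogonal. Hence
\begin{equation}
 \E\|Y_1\|_2^2\leq Ck^2\sum_j2^{-j}w_j^2\leq Ck^2\mb .
\end{equation}

For $Y_2$, each $\sigma_Q$ has zero integral. Equation~\eqref{eq:overlaps} gives $-C\mb\leq\sigma_Q\leq C\mb^2r^2\leq C$. Thus $\|\sigma_Q\|_1\leq C$ and $\|\sigma_Q\|_2^2\leq C\mb$. Equation~\eqref{eq:fields} gives $\|v*\sum_{Q'}\sigma_{Q'}\|_2^2\leq Ck^2\mb$ and $\|v*\sigma_Q\|_2^2\leq C\mb$, while $|v*\mu_Q|\leq C$. These bounds prove Eq.~\eqref{eq:Y} for $Y_2$.

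For $Y_3$, the conditional variances of different cells add. The density $|\Theta_{Q',m}|^2$ is at most $2\mu_{Q'}^{\otimes m}$. Cell $Q'$ therefore contributes at $x\in Q$ at most
\begin{equation}
 2m_{Q'}\int|v(x-y)-(v*\mu_{Q'})(x)|^2\mu_{Q'}(y)\dd y .
\end{equation}
If $Q'$ does not touch $Q$, this is at most $C\mb\dist(Q,Q')^{-4}$, which is summable over $Q'$. For each of the at most eight cells that touch $Q$, it is at most $C\mb\ln[3/\dist(x,\partial Q)]$, which is integrable over $Q$. This proves Eq.~\eqref{eq:Y} for $Y_3$.

By Eqs.~\eqref{eq:orbital} and \eqref{eq:Y}, the second line of Eq.~\eqref{eq:T} is at most $Ck^2\mb^2\ln t$. Since $N\rho=k^2\mb^2(1-1/N)$ and $N\geq t$, the state obeys Eq.~\eqref{eq:generalcost}. Equation~\eqref{eq:choices} then gives Eq.~\eqref{eq:Dupper}.

\begin{thebibliography}{99}

\bibitem{CarleoTroyer} G. Carleo and M. Troyer, Solving the quantum many-body problem with artificial neural networks, Science \textbf{355}, 602 (2017).

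\bibitem{Pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes, Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks, Phys. Rev. Research \textbf{2}, 033429 (2020).

\bibitem{vonGlehn} I. von Glehn, J. S. Spencer, and D. Pfau, A self-attention ansatz for ab-initio quantum chemistry, arXiv:2211.13672.

\bibitem{BNS} R. Badalyan, K. G. Nazaryan, and T. A. Sedrakyan, Neural flux attachment: From Bose condensates to chiral topological matter, arXiv:2608.06168.

\bibitem{PenroseOnsager} O. Penrose and L. Onsager, Bose--Einstein condensation and liquid helium, Phys. Rev. \textbf{104}, 576 (1956).

\bibitem{GirvinMacDonald} S. M. Girvin and A. H. MacDonald, Off-diagonal long-range order, oblique confinement, and the fractional quantum Hall effect, Phys. Rev. Lett. \textbf{58}, 1252 (1987).

\bibitem{HuesmannLeble} M. Huesmann and T. Lebl\'e, The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes, arXiv:2404.18588.

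\bibitem{LundholmSolovej} D. Lundholm and J. P. Solovej, Hardy and Lieb--Thirring inequalities for anyons, arXiv:1108.5129.

\bibitem{LundholmSeiringer} D. Lundholm and R. Seiringer, Fermionic behavior of ideal anyons, arXiv:1712.06218.

\bibitem{LundholmRougerie} D. Lundholm and N. Rougerie, The average field approximation for almost bosonic extended anyons, J. Stat. Phys. \textbf{161}, 1236 (2015).

\bibitem{ALG} A. Ataei, D. Lundholm, and T. Girardot, Microscopic derivation of the stationary Chern--Simons--Schr\"odinger equation for almost-bosonic anyons, arXiv:2504.17488.

\bibitem{CLR} M. Correggi, D. Lundholm, and N. Rougerie, Local density approximation for the almost-bosonic anyon gas, arXiv:1611.00942.

\bibitem{Zhang} Y.-H. Zhang, Variational wavefunctions for ideal anyon gas: superfluid and skyrmion Hall crystal, arXiv:2610.40657.

\bibitem{PitaevskiiStringari} L. Pitaevskii and S. Stringari, Uncertainty principle, quantum fluctuations, and broken symmetries, J. Low Temp. Phys. \textbf{85}, 377 (1991).

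\bibitem{Chatterjee} S. Chatterjee, Rigidity of the three-dimensional hierarchical Coulomb gas, arXiv:1708.01965.

\bibitem{ReattoChester} L. Reatto and G. V. Chester, Phonons and the properties of a Bose system, Phys. Rev. \textbf{155}, 88 (1967).

\bibitem{LiebSeiringer} E. H. Lieb and R. Seiringer, \emph{The Stability of Matter in Quantum Mechanics} (Cambridge University Press, 2010), Chap.~4.

\bibitem{FdlL} C. Fefferman and R. de la Llave, Relativistic stability of matter I, Rev. Mat. Iberoamericana \textbf{2}, 119 (1986).

\end{thebibliography}

\end{document}
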